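\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Rigidity and Universality of Simplices\\ with a Unique Minimal Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Up to unimodular equivalence, only the standard simplex in $\R^n$ has both a unique minimal lifting and a single lattice point in the relative interior of each facet. We ask how much of this rigidity remains when more lattice points are allowed. With at most $k$ points per facet and $n>2k(k-1)$, we show that every such simplex is a standard simplex attached to a core of dimension at most $k-1$, and that this bound is attained. With no bound on the number of points, the simplices are universal. Every maximal lattice-free polytope is a section of one of them, and every continuous piecewise linear minimal valid function arises from one of their liftings by an integer substitution. For rational data, one explicit sequence of lattice simplices suffices.
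\end{abstract}

\section{Introduction}

Cutting planes from $n$ rows of a simplex tableau can be studied through the infinite relaxation of Gomory and Johnson. For $f\in\R^n\setminus\Z^n$, it consists of the finitely supported functions $s\colon\R^n\to\Z_+$ with
\begin{equation}\label{eq:model}
f+\sum_{r\in\R^n} r s_r\in\Z^n .
\end{equation}
One calls $\pi\colon\R^n\to\R_+$ \emph{valid} if all these $s$ satisfy $\sum_r\pi(r)s_r\ge1$, and \emph{minimal} if in addition no other valid function lies below it. By \cite{GJ}, $\pi$ is minimal exactly when it is subadditive and $\Z^n$-periodic, $\pi(0)=0$, and
\begin{equation}\label{eq:sym}
\pi(r)+\pi(-f-r)=1\qquad\text{for all }r\in\R^n.
\end{equation}

A convex set is \emph{lattice-free} if its interior is disjoint from $\Z^n$. Let $B$ be a maximal lattice-free polytope, let $f\in\intr(B)$, and let $\psi$ be the gauge of $B-f$. The valid functions $\pi\le\psi$ are the \emph{liftings} of $\psi$. One of them is
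\[
\pi_{B,f}(r)=\min_{w\in\Z^n}\psi(r+w).
\]
Basu, Camp\^elo, Conforti, Cornu\'ejols and Zambelli \cite{BCCCZ} proved that the minimal lifting of $\psi$ is unique if and only if the integer translates of the region
$\{r\mid \psi(r)+\psi(y-f-r)=1\text{ for some }y\in\Z^n\}$
cover $\R^n$. This says precisely that $\pi_{B,f}$ satisfies \eqref{eq:sym}, and the unique minimal lifting is then $\pi_{B,f}$. The property does not depend on $f$, as shown by Basu, Cornu\'ejols and K\"oppe \cite{BCK} for simplicial polytopes and by Averkov and Basu \cite{AB} in general. We call a maximal lattice-free simplex with this property a \emph{unique-lifting simplex}. Two sets are \emph{equivalent} if they differ by an affine unimodular transformation.

\subsubsection*{Our Results}

Extending a planar result of Dey and Wolsey \cite{DW}, it is shown in \cite{BCK} that a unique-lifting simplex with one integer point in the relative interior of each facet is equivalent to the \emph{standard simplex} $\conv\{0,ne^1,\dots,ne^n\}$. A second theorem of \cite{BCK} treats certain simplices in which one facet has more points, and finds that a hyperplane section must be standard. These characterizations were extended to pyramids in \cite{AB}. They suggest the following question. \emph{How far from standard can a unique-lifting simplex, or a section of it, be when every facet may contain several integer points?}

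We first allow $k$ points per facet. Let $q=(q_0,\dots,q_d)$ be affine functions such that $\{x\in\R^d\mid q(x)\ge0\}$ is a simplex, the \emph{core}. Inequalities between vectors, strict or not, are meant in every coordinate. We admit the \emph{trivial simplex} $d=0$, $q_0=0$, and count it as unique-lifting. For $u\in\R^{d+1}_+\setminus\{0\}$ and an integer $s\ge1$, put
\[
\Delta(q,u,s)=\{\,(x,z)\in\R^d\times\R^s\mid z\ge0,\ \ q(x)+(s-z_1-\dots-z_s)\,u\ge0\,\}.
\]
The trivial core gives the standard simplex.

\begin{theorem}\label{thm:rigid}
Let $k\ge1$ and $n>2k(k-1)$. A simplex $\Delta\subset\R^n$ is a unique-lifting simplex with at most $k$ integer points in the relative interior of each facet if and only if it is equivalent to some $\Delta(q,u,n-d)$, where the core is a unique-lifting simplex of dimension $d\le k-1$ and
\begin{enumerate}
\item[(a)] at most $k$ points $x\in\Z^d$ satisfy $q(x)+u>0$;
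\item[(b)] no $x\in\Z^d$ satisfies $q(x)\ge u$ with equality in exactly one coordinate.
\end{enumerate}
\end{theorem}

The conditions on $(q,u)$ do not involve $n$, so one list serves all large dimensions. The bound $d\le k-1$ is attained, and for $k\ge2$ the theorem fails in dimension $2k-1$ (Section~\ref{sec:examples}). We do not know whether it holds above a threshold linear in $k$. The case $k=1$ is the theorem of \cite{BCK}, obtained here without the Minkowski--Haj\'os theorem. The next case reads as follows.

\begin{cor}\label{cor:two}
For $n\ge5$, the unique-lifting simplices in $\R^n$ with at most two integer points in the relative interior of each facet are, up to equivalence, the standard simplex and the simplices
\[
\Bigl\{(x,z)\in\R\times\R_+^{n-1}\Bigm| -\alpha\bigl(n-1-\textstyle\sum_j z_j\bigr)\le x\le 1+\beta\bigl(n-1-\sum_j z_j\bigr)\Bigr\},\qquad 0<\alpha,\beta\le1 .
\]
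\end{cor}

Next we drop the bound on the number of points. We call $B\subset\R^n$ a \emph{section} of $\Delta\subset\R^N$ if, after $\Delta$ is replaced by an equivalent simplex, $\R^n\times\{0\}$ meets $\intr(\Delta)$ and intersects $\Delta$ in $B\times\{0\}$.

One family has a special role. Take the complete binary tree of height $h\ge1$, with root $o$, and write $v',v''$ for the children of a node $v$. Use a variable $x_v$ for each $v\ne o$, set $x_o=h$, and define
\[
U_h=\bigl\{\,x\bigm| x_v\ge\tfrac12(x_{v'}+x_{v''})\text{ for every non-leaf }v,\quad x_v\ge0\text{ for every leaf }v\,\bigr\}.
\]
We will see that $U_h$ is a unique-lifting simplex with integer vertices. A path in place of the tree would give $\{h\ge x_1\ge\dots\ge x_h\ge0\}$, which is equivalent to the standard simplex.

\begin{theorem}\label{thm:sections}
Every maximal lattice-free polytope $B\subset\R^n$ is a section of a unique-lifting simplex of dimension at most $(n+1)^{O(n)}$. If $B$ is rational, then it is a section of some $U_h$.
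\end{theorem}

Exponential dimension is unavoidable, because $B$ can have $2^n$ facets. Theorem~\ref{thm:rigid} implies that the number of integer points per facet must also grow with $n$ (Corollary~\ref{cor:cross}).

The liftings are universal too. A periodic function is \emph{piecewise linear} if $[0,1]^n$ is a finite union of polytopes on each of which it is affine; such a function is continuous. It is \emph{rational} if the polytopes and the affine functions are. An affine map $\varphi(x)=Tx+c$ is \emph{integral} if $T$ and $c$ have integer entries.

\begin{theorem}\label{thm:functions}
A function $\pi$ on $\R^n$ is a piecewise linear minimal valid function for \eqref{eq:model} if and only if there are a unique-lifting simplex $\Delta$ and an integral affine map $\varphi(x)=Tx+c$ with $\varphi(f)\in\intr(\Delta)$ such that
\[
\pi(r)=\pi_{\Delta,\varphi(f)}(Tr)\qquad\text{for all }r\in\R^n .
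\]
If $f$ and $\pi$ are rational, one can take $\Delta=U_h$ for some $h$.
\end{theorem}

Thus every such cut is obtained by forming integer combinations of the given rows and applying the lifting of a single simplex.

Operations that preserve unique lifting, notably the coproduct, were given in \cite{AB,BP}. Our two constructions (Lemmas~\ref{lem:core} and~\ref{lem:glue}) are of this kind, and are real versions of Delorme's gluing of numerical semigroups \cite{De}. The new content of the theorems is that these constructions suffice. Lattice-free sets in one more dimension were used to compute lifting coefficients in \cite{CCZ,BDP}. The rational case of Theorem~\ref{thm:functions} is related to the description of value functions by nested rounding due to Blair and Jeroslow \cite{BJ}, and its proof borrows the idea of Gentile, Ventura and Weismantel \cite{GVW} that division by two suffices on bounded sets.

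The key ingredient is to read unique lifting as the symmetry of a monoid. This lets us apply the factorization graphs of numerical semigroup theory \cite{RG} to simplices with arbitrary real data. The link between lattice-free simplices and the Frobenius problem goes back to Scarf and Shallcross \cite{SS}, and a semigroup analogue of the case $k=1$ of Theorem~\ref{thm:rigid} is \cite[Theorem 7.13]{GH}. Section~\ref{sec:monoid} sets up the monoid. Theorem~\ref{thm:rigid} is proved in Section~\ref{sec:rigid}, and Theorems~\ref{thm:sections} and~\ref{thm:functions} in Section~\ref{sec:universal}.

\section{Simplices and Symmetric Monoids}\label{sec:monoid}

Let $\Delta=\{x\in\R^n\mid p(x)\ge0\}$ be a simplex, where $p(x)=Ax+b$ has coordinates indexed by $I=\{0,\dots,n\}$. There is $\lambda>0$ with $\lambda^\top A=0$, and we call $\deg u=\lambda\cdot u$ the \emph{degree} of $u\in\R^I$. The lattice $L=A\Z^n$ has rank $n$ and lies in degree zero. Write $u\sim v$ if $u-v\in L$, and put
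\[
M=\{u\mid u\sim w\text{ for some }w\ge0\},\qquad M^\circ=\{u\mid u\sim w\text{ for some }w>0\}.
\]
The nonnegative vectors of bounded degree form a compact set, so $M$ is closed. The simplex is lattice-free exactly when $b\notin M^\circ$. We call $p$ \emph{symmetric} if
\begin{equation}\label{eq:S}
b\notin M^\circ,\quad\text{and every }u\in\R^I\text{ satisfies }u\in M\text{ or }b-u\in M.
\end{equation}
Only the class of $b$ modulo $L$ matters. The trivial simplex is symmetric. If $p$ is symmetric and $u\notin M^\circ$, then $b-u\in M$: apply \eqref{eq:S} to $u-\varepsilon\one$ and let $\varepsilon\to0$.

The \emph{fiber} of $u$ is the finite set $\Phi(u)=\{w\ge0\mid w\sim u\}$. It \emph{meets} $i\in I$ if some element has $w_i>0$, and \emph{misses} $i$ otherwise. The integer points in the relative interior of the $i$th facet correspond under $p$ to the elements of
\[
Y_i=\{\,y\in\Phi(b)\mid y_i=0,\ \ y_j>0\text{ for all }j\ne i\,\}.
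\]
If $b\notin M^\circ$, an element of $\Phi(b)$ that is positive outside coordinate $i$ automatically lies in $Y_i$. We use this repeatedly.

\begin{lemma}\label{lem:miss}
Let $p$ be symmetric and $u\ge0$. Then $\Phi(u)$ misses $i$ if and only if $u_i=0$ and some $y\in Y_i$ has $y_j>u_j$ for all $j\ne i$. In that case $y-u+\Phi(u)\subseteq Y_i$.
\end{lemma}

\begin{proof}
Given such a $y$ and any $w\in\Phi(u)$, the vector $y-u+w\in\Phi(b)$ is positive outside $i$. So it lies in $Y_i$, and $w_i=0$.

Conversely, let $\Phi(u)$ miss $i$ and put $u^\varepsilon=u+\varepsilon(\one-e^i)$. If $u^\varepsilon\in M^\circ$, then some $w\sim u$ has $w_i>0$ and $w>-\varepsilon\one$. Only finitely many $w\sim u$ satisfy $w\ge-\one$, so for small $\varepsilon>0$ this forces $w\ge0$, a contradiction. Hence $b-u^\varepsilon\in M$ for small $\varepsilon$. That is, some $y\sim b$ satisfies $y\ge u^\varepsilon$, and this $y$ lies in $Y_i$.
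\end{proof}

\begin{lemma}\label{lem:criterion}
$\Delta$ is a unique-lifting simplex if and only if $p$ is symmetric.
\end{lemma}

\begin{proof}
Let $n\ge1$. If $p$ is symmetric, Lemma~\ref{lem:miss} with $u=0$ shows that every $Y_i$ is nonempty, so $\Delta$ is maximal lattice-free. We may therefore assume maximality in both directions.

Let $f\in\intr(\Delta)$ and $\pi=\pi_{\Delta,f}$. We have $\psi(r)\le t$ if and only if $Ar+t\,p(f)\ge0$. Hence $\pi(r)\le t$ if and only if $Ar+t\,p(f)\in M$. The map $(r,t)\mapsto Ar+t\,p(f)$ is a linear bijection onto $\R^I$ that sends $(-f,1)$ to $b$. So \eqref{eq:S} says that $\pi(r)\le t$ or $\pi(-f-r)\le1-t$ for all $r$ and $t$, that is, $\pi(r)+\pi(-f-r)\le1$. The reverse inequality always holds, because $\pi$ is subadditive and $\pi(-f)\ge1$. Thus \eqref{eq:S} is equivalent to \eqref{eq:sym}.
\end{proof}

\begin{lemma}\label{lem:core}
$\Delta(q,u,s)$ is a simplex, and it is unique-lifting if and only if its core is.
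\end{lemma}

\begin{proof}
Mark the objects belonging to $q$ with a prime. The defining map has an injective linear part. With weights $\lambda'$ on the first $d+1$ coordinates and $\lambda'\cdot u$ on each $z_j$, its coordinates sum to a positive constant. So it defines a simplex.

An interior integer point $(x,z)$ has $z\ge\one$, and hence $q(x)>0$. Conversely, if $q(x)>0$ then $(x,\one)$ is interior. So $b\notin M^\circ$ holds for both simplices or for neither. The lattice $L$ is generated by $L'\times\{0\}$ and the vectors $(-u,e^j)$, and $b\sim(b',\one)$. Therefore
\[
(v,\zeta)\in M\iff v+\textstyle\sum_j\lfloor\zeta_j\rfloor\,u\in M'.
\]
Since $\lfloor1-\zeta_j\rfloor\ge-\lfloor\zeta_j\rfloor$, the second half of \eqref{eq:S} passes from the core to $\Delta(q,u,s)$. Taking $\zeta=\frac12\one$ gives the converse.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $p^1,p^2$ be symmetric, and let $u,v\ge0$ be nonzero vectors of the corresponding lengths. Then
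$(x^1,x^2,z)\mapsto\bigl(p^1(x^1)+zu,\ p^2(x^2)+(1-z)v\bigr)$, with $z\in\R$,
defines a simplex and is symmetric.
\end{lemma}

\begin{proof}
Scale the two degrees so that $\deg u=\deg v=1$. The map then has constant positive total degree and an injective linear part, so it defines a simplex. An interior integer point would give $p^1(x^1)>0$ if $z\le0$, and $p^2(x^2)>0$ if $z\ge1$. So there is none.

Here $b=(b^1,b^2+v)$ and $L=L^1\times L^2+\Z(u,-v)$. Given $w=(w^1,w^2)$, let $z$ be the least integer with $w^1+zu\in M^1$. It exists by \eqref{eq:S}, because $M^1$ contains no vector of negative degree. If $w^2-zv\in M^2$, then $w\in M$. Otherwise
\[
b-w-(z-1)(u,-v)=\bigl(b^1-(w^1+(z-1)u),\ b^2-(w^2-zv)\bigr)\in M^1\times M^2,
\]
and so $b-w\in M$.
\end{proof}

\section{Simplices with at most $k$ lattice points in the relative interior of each facet}\label{sec:rigid}

\subsection{Moves}

Let $p$ be symmetric. Make each fiber a graph by joining two elements when their supports intersect. A \emph{move} is a pair $(v,w)$ of elements of one fiber that lie in different connected components. Then $v$ and $w$ are nonzero and have disjoint supports. We call $w-v$ the \emph{difference} of the move. The first lemma is standard for semigroups \cite{RG}.

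\begin{lemma}\label{lem:connect}
Let $u,u'\ge0$ and $u\sim u'$. One can pass from $u$ to $u'$ in finitely many steps $a\mapsto a-v+w$, where $(v,w)$ is a move and $a-v\ge\min(u,u')$, the minimum being taken coordinatewise. In particular, the differences of moves generate $L$.
\end{lemma}

\begin{proof}
The degree of the positive part is a norm on the span of $L$, so we may use induction on $\deg(u-u')^+$. After subtracting $\min(u,u')$, we may assume that $u\ne u'$ have disjoint supports. If $(u,u')$ is a move, we are done. Otherwise join $u$ to $u'$ by a path in their fiber. Consecutive elements $a,a'$ of the path satisfy $\deg(a-a')^+<\deg a=\deg(u-u')^+$, so the induction hypothesis applies to them.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $(v,w)$ be a move, $j\in\supp v$ and $i\in\supp w$. Then some $y\in Y_i$ has $y_j=v_j$ and $y_h>v_h$ for all $h\ne i,j$.
\end{lemma}

\begin{proof}
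For $0<\varepsilon<v_j$, the fiber of $v-\varepsilon e^j$ misses $i$. Otherwise some element of $\Phi(v)$ would be positive at both $i$ and $j$, and would connect $v$ to $w$. By Lemma~\ref{lem:miss} and the finiteness of $Y_i$, some $y\in Y_i$ has $y_j\ge v_j$ and $y_h>v_h$ for $h\ne i,j$. Since $\Phi(v)$ meets $i$, the same lemma excludes $y_j>v_j$.
\end{proof}

Let $E_i$ be the set of coordinates that are not constant on $Y_i$.

\begin{lemma}\label{lem:small}
Suppose $|Y_i|\le k$ for all $i$. If $(v,w)$ is a move and $i\in\supp w$, then $|\supp v|\le k$, and either $|\supp v|=1$ or $\supp v\subseteq E_i$. Moreover, $|E_i|\le2k(k-1)$ for every $i\in I$.
\end{lemma}

\begin{proof}
For $j\in\supp v$, let $y^j\in Y_i$ be given by Lemma~\ref{lem:tight}. If $j\ne j'$, then $y^j_j=v_j<y^{j'}_j$. This proves both assertions about $v$. By Lemma~\ref{lem:connect}, any two elements of $Y_i$ are joined by steps that stay in $Y_i$. A spanning tree of $Y_i$ has at most $k-1$ steps, and each changes at most $2k$ coordinates.
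\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Assume that $p$ is symmetric, $|Y_i|\le k$ for all $i$, and $n>2k(k-1)$. Scale the coordinates of $p$ so that $\lambda=\one$.

For large $c$, the fiber of $ce^j$ meets every index by Lemma~\ref{lem:miss}. As $L$ is discrete, there is a least $c_j>0$ for which $\Phi_j=\Phi(c_je^j)$ has more than one element. By minimality, every other element $w$ of $\Phi_j$ has $w_j=0$. So $(w,c_je^j)$ is a move.

\begin{claim}\label{cl:full}
Some $\Phi_j$ meets every index.
\end{claim}

\begin{proof}
Fix $i$ and let $J=\{j\mid\Phi_j\text{ misses }i\}$. We first show that $|J|\le2(k-1)$. For $j\in J$, choose $w^j\in\Phi_j\setminus\{c_je^j\}$ and $\sigma(j)\in\supp w^j$. By Lemma~\ref{lem:miss}, the vectors $\rho^j=c_je^j-w^j$ lie in $Y_i-Y_i$, so they span at most $k-1$ dimensions.

The cycles of $\sigma$ in $J$ are disjoint and have length at least two. Deleting one index from each leaves a set $J'$ with $|J'|\ge|J|/2$. Suppose that $\xi\ne0$ is supported on $J'$ and $\rho^j\cdot\xi=0$ for all $j\in J'$. Then each $\xi_j$ with $j\in J'$ is a weighted average of coordinates of $\xi$, with positive weight on $\xi_{\sigma(j)}$. So the set of indices that maximize $|\xi_j|$ is contained in $J'$ and closed under $\sigma$. It therefore contains a cycle, which is impossible. Hence the matrix $(\rho^j_h)_{j,h\in J'}$ is nonsingular, and $|J'|\le k-1$.

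By double counting, some $\Phi_j$ misses at most $2(k-1)$ indices. If it misses any index, it has at most $k$ elements by Lemma~\ref{lem:miss}, so it meets at most $1+k(k-1)$ indices by Lemma~\ref{lem:small}. Then $n\le(k+2)(k-1)\le2k(k-1)$, a contradiction.
\end{proof}

Say $\Phi=\Phi_0$ meets every index. Since $|E_0|<n$, we can fix $l\notin E_0\cup\{0\}$. By Lemma~\ref{lem:small}, an element of $\Phi$ that is positive at $l$ has the form $\gamma e^l$, and there is only one because its degree is fixed. By Lemma~\ref{lem:tight}, $y_l=\gamma$ for some $y\in Y_0$, and hence for all $y\in Y_0$.

\begin{claim}\label{cl:split}
If $(v,w)$ is a move and $w_l>0$, then $w_l=\gamma$.
\end{claim}

\begin{proof}
The $l$th coordinate of $w-v$ is nonzero, so $w-v\notin Y_0-Y_0$. By Lemma~\ref{lem:miss}, some $w'\in\Phi(w)$ has $w'_0>0$. If $(w,w')$ is a move, Lemma~\ref{lem:tight} gives $y\in Y_0$ with $w_l=y_l=\gamma$.

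Otherwise $w'$ lies in the component of $w$, and $(v,w')$ is a move. Pick $j\in\supp v$, so that $j\ne0,l$. Lemma~\ref{lem:tight} gives $y\in Y_0$ such that $y-v-\gamma e^l$ is nonnegative and vanishes exactly at $0$, $j$ and $l$. Pick $t\in\Phi$ with $t_j>0$. Then $t_l=0$ and $t\sim\gamma e^l$. The vector
\[
y'=(y-v-\gamma e^l)+w+t
\]
lies in $\Phi(b)$ and is positive outside $0$. So $y'\in Y_0$, and $w_l=y'_l=\gamma$.
\end{proof}

By Lemma~\ref{lem:connect}, every vector of $L$ has its $l$th coordinate in $\gamma\Z$. Since $Y_l\ne\emptyset$, so does every vector of $\Phi(b)$. For $i\ne l$ and $y\in Y_i$, Lemma~\ref{lem:miss} gives $y_l\le\gamma$, because $\Phi=\Phi(\gamma e^l)$ meets $i$. Consequently
\begin{equation}\label{eq:transfer}
y_l=\gamma\quad\text{and}\quad y-\gamma e^l+t\in Y_l\qquad\text{for all }i\ne l,\ y\in Y_i,\ t\in\Phi\text{ with }t_i>0 .
\end{equation}

Call a move \emph{inner} if its fiber misses $l$. Every other move has fiber $\Phi$. Indeed, by Claim~\ref{cl:split} its fiber contains some $w$ with $w_l=\gamma$, and so it contains $w-\gamma e^l+\Phi$. If $w\ne\gamma e^l$, these elements are pairwise adjacent and their supports cover $I$, so the fiber would be connected.

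Let $\Lambda$ be the span of $Y_l-Y_l$. By Lemma~\ref{lem:miss}, the difference of an inner move lies in $Y_l-Y_l$. The same lemma shows that the moves which join two elements of $Y_l$ in Lemma~\ref{lem:connect} are inner. So $\Lambda$ is also the span of the differences of inner moves.

Define a graph on $I$ by joining $i$ and $j$ when some inner move $(v,w)$ has $j\in\supp v$ and $i\in\supp w$. Call its connected components $C_1,\dots,C_\kappa$ \emph{blocks}. The set $\{l\}$ is a block, and each inner move is supported in one block.

\begin{claim}\label{cl:blocks}
Each element of $\Phi$ is supported in one block, and $\prod_a|C_a|\le k$.
\end{claim}

\begin{proof}
We have $\Lambda=\bigoplus_a\Lambda_a$, where $\Lambda_a$ is supported in $C_a$. Since $\Lambda_a$ lies in degree zero, $\dim\Lambda_a\le|C_a|-1$.

Let $t,t'\in\Phi$ with $t_i>0$ and $t'_j>0$, where $i$ and $j$ are equal or adjacent. We show that $t-t'\in\Lambda$. If $i=j=l$, then $t=t'$. If $i=j\ne l$, apply \eqref{eq:transfer} to $t$ and $t'$ with the same $y$. If $i$ and $j$ are joined by the inner move $(v,w)$, take $y\in Y_i$ from Lemma~\ref{lem:tight}. Then $y'=y-v+w\in Y_j$, and \eqref{eq:transfer} gives $(y+t)-(y'+t')\in\Lambda$. Since $y-y'\in\Lambda$, again $t-t'\in\Lambda$.

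As $\Phi$ meets every index, all elements of $\Phi$ whose supports meet a given block are congruent modulo $\Lambda$. So $\Phi$ has $\kappa'\le\kappa$ classes modulo $\Lambda$, and $\kappa'<\kappa$ if some support meets two blocks. The inner moves and $\Phi-\Phi$ generate $L$, whence
\[
n\le\dim\Lambda+\kappa'-1\le(n+1-\kappa)+\kappa'-1\le n .
\]
Therefore $\kappa'=\kappa$, and $\dim\Lambda_a=|C_a|-1$ for all $a$.

For $y,y'\in Y_l$, the vector $y'-y$ is a sum of differences of inner moves, so its part in any one block lies in $L$. Replacing one block of $y$ by the same block of $y'$ therefore gives an element of $Y_l$. Thus $Y_l$ is the product of its projections to the blocks. The projection to $C_a$ has affine dimension $|C_a|-1$, so it has at least $|C_a|$ elements. Hence $\prod_a|C_a|\le|Y_l|\le k$.
\end{proof}

Let $C$ be the union of the blocks with at least two elements. If there are none, let $C$ be any block other than $\{l\}$. A sum of integers that are at least two is at most their product, so $d=|C|-1\le k-1$.

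For each $j\notin C$, the fiber $\Phi$ contains a multiple of $e^j$. Rescale $p_j$ so that this multiple is $e^j$. The other elements of $\Phi$ are supported in $C$; let $u$ be one of them. The inner moves are also supported in $C$, so
\[
L=(L\cap\R^C)\oplus\bigoplus_{j\notin C}\Z(e^j-u).
\]
Take $i\in C$ and $y\in Y_i$. The argument for \eqref{eq:transfer} gives $y_j=1$ for all $j\notin C$. Put $q(x)=y|_C+A'x$, where the columns of $A'$ form a basis of $L\cap\R^C$. This defines a $d$-dimensional simplex, which is the trivial one if $d=0$. With $s=n-d$,
\[
p(\Z^n)=y+L=\bigl\{\,\bigl(q(x)+(s-\textstyle\sum_jz_j)u,\ z\bigr)\bigm| x\in\Z^d,\ z\in\Z^s\,\bigr\}.
\]
So $\Delta$ is equivalent to $\Delta(q,u,s)$, and the core is unique-lifting by Lemma~\ref{lem:core}.

To finish both directions, take any $\Delta(q,u,s)$ of dimension $n$ with a unique-lifting core of dimension $d\le k-1$. It is unique-lifting by Lemma~\ref{lem:core}, and $s=n-d\ge k$. We count the integer points in the relative interiors of its facets. Put $\eta=s-\sum_jz_j$.

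On the facet $z_j=0$, such a point has $\eta\le1$ and $q(x)+\eta u>0$. This forces $\eta=1$ and $z=\one-e^j$. So this facet has at most $k$ points if and only if (a) holds.

On the facet belonging to $q_i$, such a point has $z\ge\one$ and $\eta\le0$, and $q(x)+\eta u\ge0$ holds with equality exactly at $i$. Then $q_h(x)>0$ for all $h\ne i$, so $q_i(x)=0$. If $\eta<0$, it follows that $u_i=0$ and that $x$ violates (b). Conversely, an $x$ that violates (b) at $i$ has $q_i(x)=u_i=0$. It gives $s+1>k$ points, with $z=\one$ or $z=\one+e^j$. So (b) is necessary.

Under (b), the points of this facet have $z=\one$ and correspond to the set $Y'_i$ of the core. By (b) and Lemma~\ref{lem:miss}, the fiber of $u$ in the core contains some $t$ with $t_i>0$. The map $y\mapsto y+t$ embeds $Y'_i$ in the set of positive vectors $q(x)+u$ with $x\in\Z^d$. So (a) gives $|Y'_i|\le k$. \qed

\subsection{Examples}\label{sec:examples}

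The count above shows that, under (b), $z$ is constant on the integer points in the relative interior of any one facet.

\paragraph{The bound $d\le k-1$ is attained.}
Consider
\[
\{\,x\in\R^n_+\mid x_1+\dots+x_{k-1}+2(x_k+\dots+x_n)\le2n-k+1\,\}.
\]
It has the form $\Delta(q,2e^0,n-k+1)$ with a standard core, so it is unique-lifting. For $j\ge k$, the integer points in the relative interior of the facet $x_j=0$ are $\one-e^j$ and $\one-e^j+e^i$ with $i<k$. Each other facet has one such point. These $k$ points are affinely independent, so no smaller core is possible.

\paragraph{The theorem fails for $n=2k-1$, $k\ge2$.}
Let $G=\Z/(2k+1)\Z$, and index the coordinates by $G\setminus\{0\}$. For an integer vector $y$, put $[y]=(\sum_gy_g,\sum_gy_g\,g)\in\Z\times G$. Choose $p$ with $p(\Z^n)=\{y\mid[y]=(2k+1,0)\}$. Then $u\in M$ if and only if $[\lfloor u\rfloor]$ belongs to
\[
S=\{(0,0)\}\cup\{(1,g)\mid g\ne0\}\cup\{(t,g)\mid t\ge2\}.
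\]
For every $\tau\in\Z\times G$, exactly one of $\tau$ and $(1,0)-\tau$ lies in $S$. Since $[b-\one]=(1,0)$ and $b-u\ge b-\one-\lfloor u\rfloor$, the map $p$ is symmetric. The set $Y_i=\{\one-e^i+e^g+e^{i-g}\mid g\ne0,i\}$ has $k$ elements, and no coordinate other than $i$ is constant on it. So this simplex is not of the form in Theorem~\ref{thm:rigid}.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The core is trivial or equivalent to $[0,1]$. In the second case take $q=(x,1-x)$ and $u=(\alpha,\beta)$. Condition (a) reads $\lceil\alpha\rceil+\lceil\beta\rceil\le2$. If $\alpha,\beta>0$, then (b) holds and we get the stated family. Otherwise we may assume $\alpha=0$, and (b) means $\beta\ge1$. The value $\beta=1$ gives the standard simplex. For $1<\beta\le2$, the shear $x\mapsto x-(n-1-\sum_jz_j)$ replaces $(0,\beta)$ by $(1,\beta-1)$.
\end{proof}

\section{Sections of Unique-Lifting Simplices}\label{sec:universal}

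\subsection{Proofs of Theorems~\ref{thm:sections} and~\ref{thm:functions}}

Both theorems rest on the next statement, which is proved in Sections~\ref{sec:branch} and~\ref{sec:tree}.

\begin{theorem}\label{thm:capture}
Let $K\subset\R^m$ be the interior of a full-dimensional lattice-free polytope. Then $K\times\{0\}$ lies in the interior of a unique-lifting simplex of dimension at most $(m+1)^{O(m)}$. If the polytope is rational, $K\times\{0\}$ lies in the interior of a simplex equivalent to some $U_h$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sections}]
Apply Theorem~\ref{thm:capture} to $K=\intr(B)$. The section of the resulting simplex by $\R^n\times\{0\}$ is a lattice-free convex set containing $B$. By maximality it equals $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:functions}]
The function $r\mapsto\pi_{\Delta,\varphi(f)}(Tr)$ is nonnegative, subadditive and periodic, and it vanishes at $0$. It satisfies \eqref{eq:sym} because $\varphi(f)-Tf$ is an integer vector. So it is minimal. On $[0,1]^n$ it is a minimum of finitely many polyhedral convex functions, so it is piecewise linear.

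Conversely, let $\pi$ be minimal, and affine on polytopes $P_1,\dots,P_m$ with union $[0,1]^n$. Then $0\le\pi\le1$, and $\pi(r)\le\theta\|r\|_1$ for some integer $\theta$. On $\R^n\times\R^m$ define
\[
g(r,y)=\min\Bigl\{\sum_ja_j\pi(r^j)+(1+n\theta)\Bigl\|(r,y)-\sum_ja_j(r^j,e^j)\Bigr\|_1\ \Bigm|\ a_j\ge0,\ r^j\in P_j\Bigr\}.
\]
Writing each $r^j$ in terms of the vertices of $P_j$ turns this into a linear program. So $g$ is nonnegative and is a maximum of finitely many linear functions. Hence $K=\{(x,y)\mid g(x-f,y)<1\}$ is the interior of a polyhedron, and $(f,0)\in K$. The polyhedron is rational if $f$ and $\pi$ are.

We check that $K$ contains no integer point. Let $(x,y)$ be integer, take any $a_j\ge0$ and $r^j\in P_j$, and put
\[
\delta=x-f-\sum_ja_jr^j,\qquad \delta'=x-f-\sum_jy_j^+r^j .
\]
Since $|y_j^+-a_j|\le|y_j-a_j|$, we have $\|\delta'\|_1\le\|\delta\|_1+n\|y-a\|_1$. The validity of $\pi$ gives
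\[
1\le\sum_jy_j^+\pi(r^j)+\pi(\delta')\le\sum_ja_j\pi(r^j)+(1+n\theta)\bigl(\|\delta\|_1+\|y-a\|_1\bigr).
\]
So $g(x-f,y)\ge1$.

After a unimodular transformation, $K$ lies in the product of a coordinate subspace and the interior of a lattice-free polytope. In general this holds because full-dimensional maximal lattice-free convex sets have this product form \cite{Lo,BCCZ}. In the rational case we get a rational polytope by adding to $K$ the linear span of its recession cone. This creates no integer point, since adding a large integer vector from the relative interior of that cone would move such a point into $K$.

We project onto the polytope and apply Theorem~\ref{thm:capture}. This gives an integral affine map $\tilde\varphi$, with linear part $\tilde T$, that sends $K$ into the interior of a unique-lifting simplex $\Delta$. In the rational case $\Delta=U_h$. Put $\varphi(x)=\tilde\varphi(x,0)=Tx+c$, and let $\psi$ be the gauge of $\Delta-\varphi(f)$. Since $g<1$ implies $\psi\circ\tilde T<1$, homogeneity gives $\psi\circ\tilde T\le g$. For $r\in P_j$ we obtain
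\[
\pi_{\Delta,\varphi(f)}(Tr)\le\psi\bigl(\tilde T(r,e^j)\bigr)\le g(r,e^j)\le\pi(r).
\]
By periodicity, $\pi_{\Delta,\varphi(f)}(Tr)\le\pi(r)$ on all of $\R^n$. The left side is valid and $\pi$ is minimal, so they are equal.
\end{proof}

\subsection{Branching}\label{sec:branch}

We prove the first half of Theorem~\ref{thm:capture}. Let $K\subset\R^m$ be any set defined by finitely many strict or weak linear inequalities. Let $\nu(K)$ be the least number of coordinates of a symmetric $p$ such that $p\circ\varphi>0$ on $K$ for some integral affine map $\varphi$, with $\nu(K)=\infty$ if there is none. The trivial simplex gives $\nu(\emptyset)=1$.

\begin{lemma}\label{lem:branch}
For every integral affine function $z$ on $\R^m$,
\[
\nu(K)\le\nu(K\cap\{z\le0\})+\nu(K\cap\{z\ge1\}).
\]
\end{lemma}

\begin{proof}
We may assume that both terms are finite, and attained by $(p^1,\varphi^1)$ and $(p^2,\varphi^2)$. We claim that $p^1\circ\varphi^1+zu>0$ on $K$ for some $u\ge0$. If $K\cap\{z\le0\}$ is empty, then $p^1=0$ and $u=1$ works. Otherwise let $g$ be a coordinate of $p^1\circ\varphi^1$. No point of $K$ has both $g\le0$ and $z\le0$. By Motzkin's transposition theorem \cite{Sch}, there are $\alpha,\beta\ge0$ with $\alpha g+\beta z>0$ on $K$. Evaluating at a point with $z\le0$ shows that $\alpha>0$, and we take $\beta/\alpha$ as the corresponding coordinate of $u$.

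In the same way, $p^2\circ\varphi^2+(1-z)v>0$ on $K$ for some $v\ge0$. If $u=0$ or $v=0$, one of the two pairs already works for $K$. Otherwise use the simplex of Lemma~\ref{lem:glue} and the map $(\varphi^1,\varphi^2,z)$.
\end{proof}

Let $\nu_m$ be the supremum of $\nu(K)$ over all such sets $K\subset\R^m$ that are bounded and contain no integer point. Then $\nu_0=1$. By the flatness theorem \cite{KL}, there is a polynomial $W$ such that some primitive integer linear function $z$ takes at most $W(m)$ integer values on $K$. Say $a<z<a+w+1$ on $K$, with integers $a$ and $0\le w\le W(m)$. Applying Lemma~\ref{lem:branch} successively to $z-a,\dots,z-a-w$ gives
\[
\nu(K)\le2+\sum_{j=1}^w\nu(K\cap\{z=a+j\})\le2+W(m)\,\nu_{m-1}.
\]
Hence $\nu_m\le(m+1)^{O(m)}$.

For $K$ as in Theorem~\ref{thm:capture}, we now have $p\circ\varphi>0$ on $K$, and it remains to make $\varphi$ a coordinate embedding. We apply Lemma~\ref{lem:glue} another $m+1$ times, each time with $p^1$ trivial, $u=1$, and $p^2$ the current simplex. In the first step we substitute the constant $z=1$, with any $v$. This adds to $p\circ\varphi$ a coordinate equal to $1$, say with index $*$. In the other steps we substitute $z=x_j+R$ for $j=1,\dots,m$ and take $v=\varepsilon e^*$. If the integer $R$ is large and $\varepsilon>0$ is then small, all coordinates are positive on $K$. The functions $x_j+R$ are now among the coordinates of $\varphi$, so an affine unimodular transformation turns $\varphi$ into $x\mapsto(x,0)$.

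\subsection{The simplices $U_h$}\label{sec:tree}

\begin{lemma}
$U_h$ is a unique-lifting simplex with integer vertices.
\end{lemma}

\begin{proof}
Let $p_v$ be the slack of the inequality at node $v$. Let $|v|$ be the depth of $v$, and $h_v=h-|v|$ its height. The map $p$ is injective and $\sum_v2^{-|v|}p_v=h$, so $U_h$ is a simplex. The vertex opposite the facet $p_v=0$ has $x_w=2^{|w|}h$ for $w$ on the path from $o$ to $v$, and $x_w=0$ elsewhere. At an interior integer point, every non-leaf would have a child with a smaller value, so some leaf would have a value at most $0$. Hence $U_h$ is lattice-free.

Here $b=he^o$. For a vector $u$ indexed by the nodes, define $g_v(u)=\lfloor u_v\rfloor$ at the leaves and
\[
g_v(u)=\bigl\lfloor u_v+\tfrac12\bigl(g_{v'}(u)+g_{v''}(u)\bigr)\bigr\rfloor
\]
at the other nodes. If $g_o(u)\ge0$, then the integers $x_v=-g_v(u)$, $v\ne o$, satisfy $u+Ax\ge0$, so $u\in M$. Induction on the height gives $g_v(u)+g_v(-u)\ge-h_v-1$. Since $g_o(b-u)=h+g_o(-u)$, the integers $g_o(u)$ and $g_o(b-u)$ have sum at least $-1$. One of them is therefore nonnegative, which proves \eqref{eq:S}.
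\end{proof}

We now prove the second half of Theorem~\ref{thm:capture}. Define sets of integral affine functions on $\R^m$ by
\begin{align*}
D_0&=\{\,c\mid c>-1\text{ on }K\,\},\\
D_{h+1}&=\{\,c\mid c>\tfrac12(c'+c'')-1\text{ on }K\text{ for some }c',c''\in D_h\,\}.
\end{align*}
Then $D_h\subseteq D_{h+1}$. The union $D$ contains $0$. It has the following properties, where $c$ denotes an integral affine function.
\begin{enumerate}
\item[(i)] \emph{If $c'\in D$ and $c>c'-1$ on $K$, then $c\in D$.} Take $c''=c'$.
\item[(ii)] \emph{$D$ is closed under addition.} Fix $a\in D$. For $c\in D_0$, we have $c+a\in D$ by (i). The general case follows by induction on $h$, on adding $a$ to $c$, $c'$ and $c''$.
\item[(iii)] \emph{If $2^jc+2^j-1\in D$, then $c\in D$.} For $j=1$ take $c'=2c+1$ and $c''=0$. Then iterate.
\item[(iv)] \emph{If $tc+t-1\in D$ for an integer $t\ge1$, then $c\in D$.} As $K$ is bounded, $c+R\in D_0$ for large integers $R$. Suppose $c+R\in D$ with $R\ge1$, and take $2^j\ge t$. Then
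\[
(tc+t-1)+(2^j-t)(c+R)\le2^j(c+R-1)+2^j-1,
\]
so $c+R-1\in D$ by (i)--(iii). Repeat until $R=0$.
\end{enumerate}

Write $K=\{x\mid a_i(x)>0\text{ for all }i\}$ with finitely many integral affine functions $a_i$. Then $a_i-1\in D_0$, and the system $a_i-1\ge0$ defines a polytope, possibly empty, without integer points. By Chv\'atal's theorem \cite{Ch} (see \cite[Chapter 23]{Sch}), the inequality $-1\ge0$ can be derived from this system in finitely many steps. Each step takes a nonnegative rational combination of earlier inequalities whose linear part is integral, and rounds its constant term down. Suppose a step produces $c\ge0$ from members of $D$, with multipliers of common denominator $t$. Then $tc+t-1\in D$ by (i) and (ii), so $c\in D$ by (iv). Therefore $-1\in D$. By (ii) and the boundedness of $K$, the set $D$ contains every integral affine function.

Put $R_0=1$, and choose integers $R_1,\dots,R_m$ in turn so that $-R_{j-1}>\frac12(x_j-R_j)-1$ on $K$. Label the root of a binary tree by $-R_0$, and label the children of the node $-R_{j-1}$ by $x_j$ and $-R_j$. All these functions lie in $D$. So for large $h$ the labelling extends to the complete tree of height $h$, with labels $c_v$ that satisfy on $K$
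\[
c_v>\tfrac12(c_{v'}+c_{v''})-1\ \text{ at non-leaves},\qquad c_v>-1\ \text{ at leaves}.
\]
The functions $\varphi_v=c_v+1+h_v$ have $\varphi_o=h$ and map $K$ into $\intr(U_h)$. Up to constants, $x_1,\dots,x_m$ are among them. An affine unimodular transformation therefore turns $\varphi$ into $x\mapsto(x,0)$. This completes the proof of Theorem~\ref{thm:capture}. \qed

\subsection{A section that requires many lattice points on a facet}

The cross-polytope $O_m=\{x\in\R^m\mid\sum_i|x_i-\frac12|\le\frac m2\}$ is maximal lattice-free, with one integer point in the relative interior of each of its $2^m$ facets.

\begin{cor}\label{cor:cross}
If $O_m$ is a section of a unique-lifting simplex $\Delta$, then some facet of $\Delta$ has at least $m$ integer points in its relative interior.
\end{cor}

\begin{proof}
Suppose not. Then $m\ge2$, and $\dim\Delta\ge2^m-1>2(m-1)(m-2)$. By Theorem~\ref{thm:rigid} with $k=m-1$, we may take $\Delta=\Delta(q,u,s)$ with $d\le m-2$. Let $x\mapsto(Tx+c,z(x))$ be the integral affine map that embeds the section.

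Modulo $2$, the sum of all columns of $T$ equals the sum over a set $J$ of at most $d$ columns. Let $\bar x_i=0$ for $i\in J$ and $\bar x_i=\frac12$ otherwise. Then $T\bar x+c\in\Z^d$, the point $\bar x$ is interior to $O_m$, and $\bar x\pm e^i\in O_m$ for all $i$.

Each $z_j$ is an integral affine function that is nonnegative on $O_m$ and positive at $\bar x$. If it is constant, it is a positive integer. If not, it decreases by at least $1$ from $\bar x$ to one of the points $\bar x\pm e^i$. In both cases $z_j(\bar x)\ge1$. Since $\bar x$ maps into $\intr(\Delta)$, it follows that $q(T\bar x+c)>0$. This contradicts \eqref{eq:S} for the core.
\end{proof}

\end{document}
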